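# When Rubin's Variance Is Conservative for Sequential Regression Multiple Imputation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential regression imputation is routinely followed by Rubin's combining rules, although its regressions need not come from any joint Bayesian model. For data missing completely at random, with a positive fraction of complete cases, we determine the missingness patterns for which the resulting variance is always conservative. We assume regular parametric regressions, root-$n$ consistent starting values, and a regular asymptotically linear analysis with a consistent complete-data variance estimator. Limits are taken first in the sample size and then in the number of iterations.

If no subject misses more than one variable and each regression is correct, Rubin's variance is conservative for every such analysis, whether or not the regressions are compatible. It is also at most the complete-case variance. If the regressions are locally misspecified, with total Kullback–Leibler misfit $\Delta$, the mean squared error is at most $\max(1,2\Delta)$ times Rubin's variance, and this factor is sharp. For every other pattern, correct and compatible logistic and linear regressions can make Rubin's variance for a proportion too small by an arbitrarily large factor. Finally, we recover the bound $\max(1,2\Delta)$ for arbitrary patterns under missingness at random, with known response probabilities and a complete-case probability bounded away from zero. This uses a weighted algorithm with one conditional model for each missing block.

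**Key Words:** Chained equations; Confidence validity; Incompatible conditionals; Kullback–Leibler divergence; Missing data; Uncongeniality

## 1 Introduction

### 1.1 Background

Let $Y_1,\ldots,Y_p$ be incompletely observed on $n$ subjects. The sequential regression algorithm (Kennickell 1991; Raghunathan et al. 2001; van Buuren et al. 2006) assigns to each incomplete variable a regression model $m_j(y_j\mid y_{[-j]},\theta_j)$ on the other variables. One iteration visits the variables in a fixed order and performs two operations on each.

**Step 1:** Fit $m_j$ to the currently completed records in which $Y_j$ is observed, and draw $\theta_j^*$ from the posterior distribution or its normal approximation.

**Step 2:** Replace the missing values of $Y_j$ by independent draws from $m_j(\cdot\mid y_{[-j]},\theta_j^*)$.

An analyst applies a complete-data procedure to each of $m$ completed data sets and combines the results by the rules of Rubin (1987). The imputer seldom knows what that procedure will be. What the imputer needs, therefore, is a guarantee that the reported variance will not be too small for any analysis.

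Existing theory for the algorithm mainly concerns its point of convergence. Hughes et al. (2014) and Liu et al. (2014) give conditions under which compatible regressions reproduce joint Bayesian imputation. For incompatible but correct regressions, Liu et al. study consistency of the point estimator, assuming a stationary distribution. Zou and Näf (2026) prove population-level convergence with unrestricted conditionals under a compactness condition. Zhu and Raghunathan (2015) consider subjects who miss at most one variable, and show that correct regressions make the truth a fixed point of the large-sample recursion. They adopt this pattern for tractability and omit the parameter draw. Their simulations lead them to suggest that valid inference depends on the Kullback–Leibler fit of the regressions more than on their compatibility.

Rubin's variance can be biased in either direction when the imputation and the analysis are uncongenial (Meng 1994; Robins and Wang 2000; Nielsen 2003). Remedies include doubling it, under the conditions of Xie and Meng (2017), and replacing it, as Yu, D'Agostino McGowan and Williamson (2026) do for chained equations. The closest result to ours is that of Yang and Kim (2016). For one incomplete variable, a correct model and a moment estimator, they show that Rubin's variance is conservative under missingness completely at random (MCAR), and can err in either direction under missingness at random (MAR). In that setting there is no iteration and no incompatibility.

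A guarantee for all analyses cannot be obtained by comparison with joint Bayesian imputation, which has no such guarantee itself. Let $Y_1,Y_2$ be independent $N(\theta,1)$, let $Y_1$ be MCAR with probability $\pi$, and impute under this correct model. Suppose the analyst estimates $E(Y_1+2Y_2)$ by a sample mean. With $a=\pi/(2-\pi)$ and infinitely many imputations, the true variance and Rubin's variance, multiplied by $n$, tend to
$$V=(1-\pi)(1+a)^2+(2+a)^2,\qquad T=5+\pi+\pi a .$$
Thus $V-T=2a>0$.

We show that under MCAR sequential regression does have such a guarantee, and has it exactly for the pattern studied by Zhu and Raghunathan. Their suggestion about fit becomes a sharp inequality for that pattern. For every other pattern, even a perfect fit is not enough.

Section 2 gives the definitions and the conditions assumed throughout. Section 3 treats single variable missingness, and Section 4 proves the converse. Section 5 modifies the algorithm to cover arbitrary patterns under a known MAR mechanism. Section 6 discusses limitations. Proofs are in the appendices.

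## 2 Classification of Model Sequences and Inferences

Let $R\in\{0,1,\ldots,q\}$ be the response pattern, with $q\ge1$. Pattern $k$ has the set $A_k$ of variables missing, and $A_0=\emptyset$. We assume MAR:
$$g_k(y)=\Pr(R=k\mid Y=y)\quad\text{depends only on }y_{[-A_k]} .$$
Each pattern has positive probability, and $g_0$ is bounded away from zero. Under MCAR, $g_k$ is a constant $\pi_k$. *Single variable missingness* means that each of $A_1,\ldots,A_q$ has one element. We then label the variables so that $A_k=\{k\}$.

Fix a density $f$. Unless otherwise marked, expectations refer to $f$. Let $H$ be the space of square integrable functions of $Y$ with mean zero, with $\langle a,a'\rangle=E(aa')$. Write
$$P_Aa=E(a\mid Y_{[-A]}),\qquad Q_A=I-P_A,$$
and abbreviate $P_{A_k},Q_{A_k}$ to $P_k,Q_k$. The records $(Y^i,R_i)$, $i\le n$, are independent, and $Y^i$ has density
$$f_n=f\,(1+h_n/\sqrt n),\qquad h_n\to h\text{ in }H .$$
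The *reference law* is the law of the $n$ records when $h_n=0$.

> **Definition 1 (Valid and Locally Valid Sequences):** A sequence of conditional models is *locally valid* if each model equals the corresponding conditional density of $f$ at some interior parameter value $\theta^0$. It is *valid* if, in addition, $f_n=f$.

Valid sequences correspond to the weakly incompatible sequences of Zhu and Raghunathan. They need not be compatible at any other parameter value. Local validity also allows every regression to be wrong by an amount comparable to sampling error.

> **Definition 2 (Total Misfit):** Suppose there is one model $m_k(y_{A_k}\mid y_{[-A_k]},\theta_k)$ for each incomplete pattern. The total misfit is
> $$\Delta=\inf\ \liminf_{n\to\infty}\ n\sum_{k=1}^q E_{f_n}\!\left[g_k\log\frac{f_n(Y_{A_k}\mid Y_{[-A_k]})}{m_k(Y_{A_k}\mid Y_{[-A_k]},\theta_{kn})}\right],$$
> where the infimum is over sequences $\theta_{kn}\to\theta_k^0$.

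Thus $\Delta$ is the Kullback–Leibler divergence of the best nearby fit, summed over the incomplete records. It is zero for a valid sequence.

We use four regularity conditions.

**(C1) Models.** Near $\theta^0$, the support of each model does not depend on $\theta$. Its log density is twice continuously differentiable in $\theta$, with second derivatives dominated by an $f$-integrable function. At $\theta^0$ the score $s$ is square integrable, and both $s$ and $\partial s/\partial\theta^T+ss^T$ have conditional mean zero given the predictors.

**(C2) Parameter draws.** Each draw uses only the current completed data, the response patterns and fresh random numbers. Put $o_j=\Pr(Y_j\text{ observed})$, and let $\mathcal I_j=E(s_js_j^T)$ be nonsingular. For data from the reference law under MCAR, the conditional law of $\sqrt n(\theta_j^*-\theta_j^0)$ is within $o_p(1)$, in bounded Lipschitz distance, of
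$$N\Big((o_j\mathcal I_j)^{-1}n^{-1/2}\sum_{i:\,Y_j^i\text{ observed}}s_j(Y^i),\ (o_j\mathcal I_j)^{-1}\Big).\tag{1}$$

**(C3) Start.** At iteration 0, the missing blocks in each pattern are drawn from a locally valid model satisfying (C1), at a parameter value $\theta^0+O_p(n^{-1/2})$. This value may depend in any way on the data and on earlier random draws.

**(C4) Analysis.** Under the reference law, the complete-data estimator $\hat\beta$ and its variance estimator $\hat U/n$ satisfy
$$\sqrt n(\hat\beta-\beta)=n^{-1/2}\sum_i\phi(Y^i)+o_p(1),\qquad \hat U\to_p U=\|\phi\|^2>0,$$
for some $\phi\in H$. The estimand $\beta_n$ under $f_n$ satisfies $\sqrt n(\beta_n-\beta)\to\langle\phi,h\rangle$.

Condition (C2) is the usual Bernstein–von Mises approximation. Under MCAR, (C3) is met by starting from complete-case estimates. Condition (C4) says that the analysis would be valid without missing data. It assumes neither efficiency nor any relation between the analysis and the imputation models.

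> **Definition 3 (Limiting Bias and Variances):** Let $\hat\beta^{(\ell)},\hat U^{(\ell)}$, $\ell\le m$, come from $m$ separate chains after $t$ iterations. The procedure *has limits* $(b,V,T)$ if the following hold. For each $t$, $\hat U^{(\ell)}\to_p U$. For each $m$, the bounded Lipschitz distance $d_{n,t}$ between the laws of
> $$\big\{\sqrt n(\hat\beta^{(\ell)}-\beta_n)\big\}_{\ell\le m}\quad\text{and}\quad\big\{b+\sqrt V\,N_0+\sqrt B\,N_\ell\big\}_{\ell\le m}$$
> satisfies $\lim_t\limsup_n d_{n,t}=0$. Here $B=T-U\ge0$, and $N_0,\ldots,N_m$ are independent standard normal variables.

After multiplication by $n$, the limit law of the combined estimator has mean squared error $b^2+V+B/m$. For $m\geq2$, Rubin's variance estimator has the limit law
$$U+(1+m^{-1})B\chi^2_{m-1}/(m-1),$$
whose mean is $T+B/m$. Hence a bound $b^2+V\le CT$ with $C\ge1$ gives the same bound, in mean, for every $m\ge2$.

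## 3 Single Variable Missingness

Let $\Pi_k$ be the orthogonal projection of $H$ onto the span of the scores of $m_k$, and put
$$M=\sum_{k=1}^q\pi_kQ_k,\qquad K=\sum_{k=1}^q\pi_k\Pi_k .$$

**Theorem 1.** *Assume MCAR, single variable missingness, a locally valid model sequence and (C1)–(C4). For every visiting order, the sequential regression algorithm has limits $(b,V,T)$. With $\psi=(I-K)^{-1}\phi$,*
$$b=-\langle h,(M-K)\psi\rangle,\qquad V=\langle\psi,(I-M)\psi\rangle,\qquad T\ge V+\langle\psi,(M-K)\psi\rangle .\tag{2}$$
*Moreover,*
$$b^2+V\le\max(1,2\Delta)\,T\qquad\text{and}\qquad T\le U/\pi_0 .\tag{3}$$
*For every finite $\Delta\geq0$, the supremum of $(b^2+V)/T$ over all such problems with total misfit $\Delta$ equals $\max(1,2\Delta)$.*

The proof is in Appendix 1, Part 3, and the extremal example is in Appendix 2.

For a valid sequence, (3) reads $V\le T\le U/\pi_0$. Rubin's variance is then large enough for every analysis, and it never exceeds the variance of the same analysis applied to the complete cases. The factor $\max(1,2\Delta)$ does not depend on the number of variables, the missing fractions, or compatibility. By (2), the bias and the true variance do not depend on the visiting order.

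The inequality comes from a balance between two effects of the modeling assumptions. They make Rubin's variance exceed the true variance by at least $\langle\psi,(M-K)\psi\rangle$. When they are slightly wrong, they produce a squared bias of at most $2\Delta$ times the same quantity. The resulting threshold is analogous to the tolerance radius of a narrow model in Claeskens and Hjort (2008, Chapter 5).

**Corollary 1.** *In the setting of Theorem 1, let $\Delta\le1/2$ and $z\ge\sqrt3$. As $n$, $t$ and $m$ tend to infinity in that order, Rubin's interval with critical value $z$ has coverage at least $2\Phi(z)-1$. For a valid sequence this holds for every $z>0$.*

The range $z\ge\sqrt3$ includes the usual 95% interval.

**Example 1 (Linear and Quadratic Regressions):** Let $(Y_1,Y_2)$ be bivariate normal and MCAR, with the two variables never missing together. Impute $Y_1$ by a linear regression on $Y_2$, and $Y_2$ by a regression on $Y_1$ and $Y_1^2$. This incompatible pair is discussed by Zhu and Raghunathan. Theorem 1 shows that Rubin's intervals are valid for means, quantiles, tail proportions and every other analysis satisfying (C4).

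**Example 2 (Split Questionnaires):** The variables in Theorem 1 may be vectors. Suppose each subject is randomized either to the full questionnaire or to a form omitting one of several disjoint modules, as in a special case of the designs of Raghunathan and Grizzle (1995). The theorem applies if each module is imputed as a block.

The proof also shows that the effect of the start is $O\{(1-\pi_0)^t\}$. With two incomplete variables, the factor per iteration is at most
$$\frac{\pi_1\pi_2}{(\pi_0+\pi_1)(\pi_0+\pi_2)} .$$
Zhu and Raghunathan computed this rate in their normal, logistic and exponential examples. It is an upper bound for every pair covered by Theorem 1.

## 4 Two Variables Missing Together

The converse needs neither incompatibility nor misspecification.

**Example 3 (Logistic and Linear Regressions):** Let $Y_1=\pm1$ with equal probabilities, and let $Y_2\mid Y_1\sim N(\mu Y_1,1)$ with $\mu>0$. Let any further variables be independent standard normals, independent of $(Y_1,Y_2)$. Impute $Y_1$ by logistic regression and every other variable by normal linear regression, each with an intercept and all main effects. These models are valid. They are also compatible, being the conditionals of a general location model. The analyst estimates $E(Y_1)$ by the sample mean, so $\phi=Y_1$ and $U=1$. Put
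$$\varepsilon=E\{\operatorname{sech}^2(\mu Y_2)\}.$$

**Theorem 2.** *Fix any MCAR mechanism with $\pi_0>0$ under which two variables are missing together with probability $\omega>0$. Label them $Y_1,Y_2$ in their visiting order, and let $\rho_0$ be the probability that both are observed. In Example 3, under (C2) and (C3), the sequential regression algorithm has limits $(0,V,T)$ with*
$$V\ge\rho_0\,\omega^2(\varepsilon^{-1}-\mu^2),\qquad \varepsilon\le1.26\,\mu^{-1}e^{-\mu^2/2},\qquad T\le C,$$
*where $C$ depends only on the mechanism. Hence $V/T\to\infty$ as $\mu\to\infty$.*

*If $Y_1$ and $Y_2$ are always observed or missing together, then for every $\mu>0$,*
$$T\le\frac1{\rho_0}<V=\frac1{\rho_0}+\frac{\omega^2}{\rho_0}\big(\varepsilon^{-1}-\mu^2-1\big).\tag{4}$$

The proof is in Appendix 1, Part 4. In case (4), imputation is less precise than complete-case analysis, although it reports at least as much precision. Take $\omega=1/2$. At $\mu=2$ the bounds give $V/T>2.68$, so the limiting coverage of a nominal 95% interval is below 77%. At $\mu=3$ they give $V/T>52$ and coverage below 22%.

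A record missing both variables keeps its imputed value of $Y_1$ for about $1/\varepsilon$ iterations. The sampling error of the fitted regressions acts in the same direction throughout this period, and so accumulates. The parameter draws meant to represent that error are renewed at each iteration, and so average out. Seaman and Hughes (2018) showed that chained equations can lose efficiency in general location models with strong associations. Theorem 2 shows that the loss can be unbounded while Rubin's variance stays bounded.

**Corollary 2.** *Fix an MCAR mechanism with $\pi_0>0$. Consider all densities, valid model sequences and analyses that satisfy (C1)–(C4) and have limits. Then*
$$\sup\frac VT=\begin{cases}1&\text{under single variable missingness,}\\ \infty&\text{otherwise.}\end{cases}$$

## 5 Multivariate Data Missing at Random

Single variable missingness has two useful features. Each update replaces everything that a record is missing, and each fit uses all the other patterns. Both can be arranged in general by cycling over patterns.

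Specify a model $m_k(y_{A_k}\mid y_{[-A_k]},\theta_k)$ for each missing block, for example a product of univariate regressions. The models for different patterns need not be compatible. Assume that the functions $g_k$ are known. One iteration of the *patternwise algorithm* performs the following for $k=1,\ldots,q$.

**Step 1:** Using the current completed data, find $\hat\theta_k$ maximizing
$$\sum_{R_i\ne k}g_k(Y^i)\log m_k(Y^i_{A_k}\mid Y^i_{[-A_k]},\theta_k).$$
With $\hat s_k$ the score at $\hat\theta_k$, compute
$$\hat J_k=\frac1n\sum_{R_i\ne k}(g_k\hat s_k\hat s_k^T)(Y^i),\qquad \hat G_k=\frac1n\sum_{R_i\ne k}\Big(\frac{g_k}{1-g_k}\hat s_k\hat s_k^T\Big)(Y^i).$$
Draw $\theta_k^*\sim N\{\hat\theta_k,(\hat J_k^{-1}-\hat G_k^{-1})/n\}$.

**Step 2:** Redraw the whole missing block of every record with $R_i=k$ from $m_k(\cdot\mid\cdot,\theta_k^*)$.

Response propensities have been used in imputation before, for example by Little and An (2004). Here their role is to make the large-sample recursion symmetric. Put
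$$w_k=g_ks_k,\qquad G_k=E(g_ks_ks_k^T),\qquad J_k=E\{g_k(1-g_k)s_ks_k^T\}.$$
For this algorithm, (C2) means that $G_k$ is nonsingular and that, under the MAR reference law, (1) is replaced by
$$N\Big(J_k^{-1}n^{-1/2}\sum_{R_i\ne k}w_k(Y^i),\ J_k^{-1}-G_k^{-1}\Big).\tag{5}$$
This is the standard expansion of the weighted estimator, together with consistency of $\hat J_k$ and $\hat G_k$. Define
$$M_ka=g_kQ_ka,\qquad K_ka=w_k^TG_k^{-1}E(w_ka),\qquad M=\sum_{k=1}^qM_k,\qquad K=\sum_{k=1}^qK_k .$$
Under MCAR, $M$ and $K$ are the operators of Section 3.

**Theorem 3.** *Assume MAR with arbitrary patterns, known $g_k$, and $g_0$ bounded away from zero. Assume locally valid block models and (C1)–(C4), with (5) in place of (1). Then the patternwise algorithm has limits $(b,V,T)$ satisfying (2), and*
$$b^2+V\le\max(1,2\Delta)\,T,\qquad V\le V_{\rm np},\qquad T\le3V_{\rm np},$$
*where $V_{\rm np}=\langle\phi,(I-M)^{-1}\phi\rangle$.*

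The proof is in Appendix 1, Part 2. The operator $I-M=\sum_{k=0}^qg_kP_k$ is the observed-data information operator. Thus $V_{\rm np}$ is the efficiency bound for an estimand with gradient $\phi$ when $f$ is unrestricted (van der Vaart 1998, Section 25.5). The guarantee is therefore obtained with intervals at most $\sqrt3$ times as long as efficient model-free intervals.

There is also a consequence for the unmodified algorithm under MAR. Suppose that missingness is single variable, and that each regression is fitted separately within finitely many strata of its predictors on which $g_k$ is a positive constant. The weights then cancel, and (5) is the usual large-sample posterior. Theorem 3 applies to this case as well.

## 6 Discussion

Under MCAR, the missingness pattern decides whether correct regressions protect all analysts. With at most one missing variable per subject, they do so regardless of compatibility, and the cost of local misfit is controlled by one number. Once two variables can be missing together, correct and compatible regressions give no such protection. No fixed inflation of Rubin's variance, including doubling, restores it.

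These results have limitations. They are local: the chains start at root-$n$ consistent values, and the sample size grows before the number of iterations. We do not prove convergence from arbitrary starting values, or the existence of a stationary law at a fixed sample size. The tolerance $\Delta\le1/2$ concerns the total misfit over the sample, so it is demanding in large samples. Theorem 2 is a worst-case statement, and its large ratios involve strong dependence and many iterations. Theorem 3 requires block models and the response probabilities. Estimated probabilities may be substituted whenever (5) continues to hold, since the proof uses the fitting step only through (5).

## Appendix 1

### Part 1: Two Lemmas

Gaussian limits for iterated imputation under a joint model appear in Wang and Robins (1998) and Nielsen (2000). We derive the version needed here from Le Cam's lemmas, in the following form (van der Vaart 1998, Lemma 6.4 and Theorem 6.6). Suppose $\mathbb P_n\ll\mathbb P_n'$, and $(Z_n,d\mathbb P_n/d\mathbb P_n')$ converges in law under $\mathbb P_n'$ to $(Z,\Lambda)$ with $E\Lambda=1$. Then $\mathbb P_n$ is contiguous to $\mathbb P_n'$, and under $\mathbb P_n$ the law of $Z_n$ converges to $E(1\{Z\in\cdot\}\Lambda)$.

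**Lemma 1.** *Let $\mathcal F_n$ be a $\sigma$-field containing a completed data set whose law is contiguous to the reference law. Let $(Z_n,u_n)$ be $\mathcal F_n$-measurable vectors converging in law to $(Z,u)$. Fix $A\subseteq A_k$. In every record of pattern $k$, redraw $Y_A$ from a locally valid model satisfying (C1), at $\theta^0+u_n/\sqrt n$.*

*Then the law of the new data set is contiguous to the reference law. Jointly with $(Z_n,u_n)$, and for any finitely many $a\in H$,*
$$W_n(a):=n^{-1/2}\sum_{R_i=k}Q_Aa(Y^{i,\rm new})\ \to_d\ E(g_kas^T)u+W(a).$$
*Here $W$ is centered Gaussian, linear in $a$, independent of $(Z,u)$, and has variance $E\{g_k(Q_Aa)^2\}$.*

**Proof:** Let $\mathbb P_n$ be the actual law, and let $\mathbb P_n'$ be the law when the redraw uses $\theta^0$. By MAR, redrawing at $\theta^0$ preserves the reference law. Hence under $\mathbb P_n'$ the new data set is contiguous to that law.

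Under $\mathbb P_n'$ and given $\mathcal F_n$, the summands of $W_n$ are independent and centered. Their conditional covariance and Lindeberg sums are functions of the old data set. These have the required limits in probability under the reference law, by the law of large numbers, and therefore also under $\mathbb P_n'$. Thus $(Z_n,u_n,W_n)\to_d(Z,u,W)$ under $\mathbb P_n'$, with $W$ independent of $(Z,u)$. We include the components of $s$ among the functions $a$.

Put $G=E(g_kss^T)$. Under the reference law, (C1) and Taylor's theorem give
$$\sum_{R_i=k}\log\frac{m(Y^i_A\mid Y^i_{[-A]},\theta^0+x/\sqrt n)}{m(Y^i_A\mid Y^i_{[-A]},\theta^0)}=x^TW_n(s)-\tfrac12x^TGx+o_p(1),$$
uniformly for $x$ in compact sets. By contiguity the same holds for the new data under $\mathbb P_n'$. Taking $x=u_n$ gives, jointly with the other variables,
$$d\mathbb P_n/d\mathbb P_n'\to_d\exp\{u^TW(s)-\tfrac12u^TGu\}.$$
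Given $(Z,u)$, this limit has mean one, and tilting by it shifts $W(a)$ by $E(g_kas^T)u$. Le Cam's lemmas finish the proof. ∎

Least squares with weight $g_k$ gives
$$\langle a,(M_k-K_k)a\rangle=\min_u E\{g_k(Q_ka-u^Ts_k)^2\}.\tag{6}$$

**Lemma 2.** *In the setting of Theorem 1 or Theorem 3, $\langle h,(M-K)h\rangle\le2\Delta$.*

**Proof:** Fix sequences $\theta_{kn}\to\theta_k^0$, and let $\Lambda_{kn}$ be the ratio of $m_k(\cdot\mid\cdot,\theta_{kn})$ to the conditional density of $f_n$. Since $E_{f_n}(g_k\Lambda_{kn})\le E_{f_n}g_k$, the $k$th term in Definition 2 is at least
$$nE_{f_n}\{g_k(\Lambda_{kn}-1-\log\Lambda_{kn})\},$$
whose integrand is nonnegative.

Put $u_{kn}=\sqrt n(\theta_{kn}-\theta_k^0)$. Choose a subsequence attaining the lower limit in Definition 2, along which $h_n\to h$ and $P_kh_n\to P_kh$ almost everywhere. Refine it so that, for each $k$, either $u_{kn}\to u_k$, or $|u_{kn}|\to\infty$ and $u_{kn}/|u_{kn}|\to u_k$. Almost everywhere, $f_n/f\to1$, $\Lambda_{kn}\to1$ and
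$$\sqrt n\log\Lambda_{kn}=u_{kn}^T\{s_k+o(1)\}-Q_kh+o(1).$$
In the first case, Fatou's lemma bounds the lower limit of the $k$th term from below by $\frac12E\{g_k(Q_kh-u_k^Ts_k)^2\}$. In the second case the lower limit is infinite, because $G_k$ is nonsingular. Now apply (6) and sum over $k$. ∎

### Part 2: Proof of Theorem 3

**Operators.** By (6) and $\langle a,M_ka\rangle\le E(g_ka^2)$, the self-adjoint operators $K_k,M_k$ satisfy
$$0\le K_k\le M_k,\qquad M\le(1-\inf g_0)I .$$
Hence $I-K$ and $I-M$ are invertible. Define the nonnegative operator
$$L_ka=w_k^TJ_k^{-1}E(w_ka).$$
From $E(w_kw_k^T)=G_k-J_k$ we obtain
$$L_k=K_k(I+L_k).\tag{7}$$

**The limiting recursion.** For a completed data set, write
$$n^{-1/2}\sum_ia(Y^i)=\xi_n(a)+\sum_{k=1}^qX_{kn}(a),$$
where
$$\xi_n(a)=n^{-1/2}\sum_iP_{R_i}a(Y^i),\qquad X_{kn}(a)=n^{-1/2}\sum_{R_i=k}Q_ka(Y^i).$$
We need these only for $a$ in the finite-dimensional span of $\phi$ and the components of $w_1,\ldots,w_q$.

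The sequence $f_n$ is differentiable in quadratic mean with score $h$, so the law of the true complete data is contiguous to the reference law. The term $\xi_n$ depends only on the observed data. By Le Cam's lemmas it converges to a Gaussian process $\xi$ with
$$E\xi(a)=\langle h,(I-M)a\rangle,\qquad\operatorname{var}\xi(a)=\langle a,(I-M)a\rangle .\tag{8}$$

Regard iteration 0 of each chain as overwriting the missing entries of the true complete data. By (C3) and Lemma 1, every subsequence has a further subsequence along which the resulting $X_{kn}$ converge, jointly with $\xi_n$. Their possible limits $X_k^{(0)}$ form a tight family that does not depend on $t$. Work along such a subsequence.

Lemma 1 preserves contiguity at every update, so (5) applies at the next update. Since $P_kw_k=0$, the scaled parameter draw converges to
$$u=J_k^{-1}\Big(\xi+\sum_{l\ne k}X_l\Big)(w_k)+\zeta,$$
where $\zeta\sim N(0,J_k^{-1}-G_k^{-1})$ is independent of the past. Lemma 1 then gives, by induction over the finitely many updates,
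$$X_k^{\rm new}(a)=\Big(\xi+\sum_{l\ne k}X_l\Big)(L_ka)+\eta(a),\qquad\operatorname{var}\eta(a)=\langle a,(L_k+M_k-K_k)a\rangle .\tag{9}$$
Each innovation $\eta$ is centered Gaussian and independent of $\xi$ and of all earlier draws in all chains.

Contiguity also transfers (C4) to the final data set. Therefore $\hat U\to_pU$, and $\sqrt n(\hat\beta-\beta_n)$ converges to
$$Z=\xi(\phi)+\sum_kX_k(\phi)-\langle\phi,h\rangle .$$

**Substituting backward.** Number the $N=qt$ updates backward as $r=1,\ldots,N$, and let $k_r$ be the pattern in update $r$. Start with $c_{k,0}=\phi$ for all $k$, and define
$$d_r=c_{k_r,r-1},\qquad v_r=L_{k_r}d_r,\qquad c_{k_r,r}=0,\qquad c_{l,r}=c_{l,r-1}+v_r\quad(l\ne k_r).\tag{10}$$
Put $\psi_r=\phi+v_1+\cdots+v_r$. These sequences do not depend on $t$. Repeated substitution of (9) gives
$$Z=\xi(\psi_N)-\langle\phi,h\rangle+\sum_{r\le N}\eta_r(d_r)+\sum_kX_k^{(0)}(c_{k,N}).\tag{11}$$
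Because the visiting order is cyclic,
$$d_r=\phi\,1\{r\le q\}+\sum_{\max(0,r-q)<r'<r}v_{r'} .\tag{12}$$

**An energy identity.** The next calculation uses the classical connection between Gaussian Gibbs sampling and Gauss–Seidel iteration (see Roberts and Sahu 1997). For $c=(c_1,\ldots,c_q)$, let
$$e=\sum_kK_kc_k,\qquad\mathcal E(c)=\sum_k\langle c_k,K_kc_k\rangle+\langle e,(I-K)^{-1}e\rangle\ge0 .$$
Put $S=\langle\phi,(I-K)^{-1}\phi\rangle$. The identity $(I-K)^{-1}=I+K+K(I-K)^{-1}K$ shows that initially $\mathcal E=S-U$.

Consider one step of (10), and write $k,d,v$ for $k_r,d_r,v_r$. By (7), $K_k(d+v)=v$. Hence $e$ becomes $e-(I-K)v$. The two terms of $\mathcal E$ change by
$$2\langle e-K_kd,v\rangle+\langle v,(K-K_k)v\rangle-\langle d,K_kd\rangle\quad\text{and}\quad-2\langle e,v\rangle+\langle v,(I-K)v\rangle .$$
The total change is
$$\|v\|^2-\langle d+v,K_k(d+v)\rangle=-\langle d,v\rangle .$$
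Each $\langle d_r,v_r\rangle$ is nonnegative, so their sum is at most $S-U$. Since $\|v_r\|^2\le\|L_{k_r}\|\langle d_r,v_r\rangle$, we have $v_r\to0$. For $r\ge q$, each $c_{k,r}$ is a sum of at most $q-1$ of the latest $v$'s. Thus $c_{k,r}\to0$, the energy tends to zero, and
$$\sum_{r\ge1}\langle d_r,L_{k_r}d_r\rangle=S-U .\tag{13}$$

**The limits.** Let $\sigma_{k,r}$ be the sum of the $v_{r'}$ with $r'\le r$ and $k_{r'}=k$. We claim that
$$\sigma_{k,r}=K_k(\psi_r-c_{k,r}).$$
Both sides vanish at $r=0$. An update of another pattern changes neither side. An update of pattern $k$ adds $v$ to the left and $K_k(v+d)=v$ to the right. Summing over $k$ gives
$$(I-K)\psi_r=\phi-\sum_kK_kc_{k,r},$$
so $\psi_r\to\psi=(I-K)^{-1}\phi$.

Let $t\to\infty$ in (11). The last term tends to zero in probability, uniformly over the subsequences, by tightness. The first term is common to all chains, and the innovations of different chains are independent. Hence the limits in Definition 3 exist. By (8) and $\phi=(I-K)\psi$, the values of $b$ and $V$ are those in (2). Put
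$$D=\langle\psi,(M-K)\psi\rangle\ge0,\qquad\Xi=\sum_{r\ge1}\langle d_r,(M_{k_r}-K_{k_r})d_r\rangle\ge0 .$$
Then (9) and (13) give
$$V=S-D,\qquad T=S+\Xi .\tag{14}$$
The finiteness of $\Xi$ is verified below.

**The inequalities.** By the Cauchy–Schwarz inequality for $M-K$ and Lemma 2, $b^2\le2\Delta D$. Therefore
$$b^2+V\le\max(1,2\Delta)(D+V)=\max(1,2\Delta)\,S\le\max(1,2\Delta)\,T .$$

To bound $\Xi$, write $v_r=g_kz_r$, where $k=k_r$ and $z_r=s_k^TJ_k^{-1}E(w_kd_r)$. Then
$$\langle d_r,v_r\rangle=E\{g_k(1-g_k)z_r^2\}.$$
The patterns in the sum (12) are distinct, so their probabilities add to at most one. The Cauchy–Schwarz inequality gives, pointwise,
$$d_r^2\le2\phi^21\{r\le q\}+2\sum_{\max(0,r-q)<r'<r}g_{k_{r'}}z_{r'}^2 .$$
Multiply by $g_{k_r}$ and sum over $r$. For each $r'$ we have $\sum_{r'<r<r'+q}g_{k_r}\le1-g_{k_{r'}}$. By (13),
$$\Xi\le\sum_rE(g_{k_r}d_r^2)\le2U+2(S-U)=2S .$$
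Finally, $K\le M$ implies $S\le V_{\rm np}$. Hence $V\le V_{\rm np}$ and $T\le3V_{\rm np}$. ∎

### Part 3: Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1:** Under MCAR and single variable missingness,
$$o_k=1-\pi_k,\qquad G_k=\pi_k\mathcal I_k,\qquad J_k=\pi_k(1-\pi_k)\mathcal I_k .$$
The laws (1) and (5) therefore coincide, and Part 2 applies to the sequential regression algorithm. This proves (2) and the first inequality in (3).

Now $K_k=\pi_k\Pi_k$ and $L_k=\kappa_k\Pi_k$, where $\kappa_k=\pi_k/(1-\pi_k)$. Since $\Pi_k\le Q_k$,
$$L_k+M_k-K_k=\kappa_k\Pi_k+\pi_k(Q_k-\Pi_k)\le\kappa_kI .$$
Run (10) on the real line, with $\sqrt U,\pi_k,\kappa_k$ in place of $\phi,K_k,L_k$, and call the resulting coefficients $\bar d_r$. The triangle inequality and induction give $\|d_r\|\le\bar d_r$. The proof of (13) applies to this scalar system, in which $K=1-\pi_0$. Hence
$$T-U\le\sum_r\kappa_{k_r}\bar d_r^{\,2}=U/\pi_0-U .$$
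Sharpness is shown in Appendix 2. ∎

For the rates stated in Section 3, put $x_r=\|v_r\|/\pi_{k_r}$. When $q\ge2$ and $r>q$, (12) gives
$$x_r\le\frac{1-\pi_0-\pi_{k_r}}{1-\pi_{k_r}}\max_{r-q<r'<r}x_{r'}\le(1-\pi_0)\max_{r-q<r'<r}x_{r'} .$$
Thus the coefficients $c_{k,qt}$ of the start in (11) are $O\{(1-\pi_0)^t\}$. For $q=2$ we have $\|v_r\|\le\kappa_{k_r}\|v_{r-1}\|$ when $r>2$, which gives the factor $\kappa_1\kappa_2$ per iteration. For $q=1$ the start has no effect.

**Proof of Corollary 1:** The limiting coverage is $\Pr(|b+\sqrt VN_0|\le z\sqrt T)$, and $V>0$. For a valid sequence, $b=0$ and $V\le T$, which proves the last assertion.

For $\Delta\le1/2$ we have $b^2+V\le T$. The remaining calculation is known (compare Kaplan and Liu 2024), and we include it for completeness. With $x=|b|/\sqrt V$, the noncoverage probability is at most
$$F(x)=\Phi\big(x-z\sqrt{1+x^2}\big)+\Phi\big(-x-z\sqrt{1+x^2}\big).$$
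Put $y=x/\sqrt{1+x^2}$. Then $F'(x)$ has the sign of $\tanh\{zy/(1-y^2)\}-zy$. This is negative if $zy\ge1$. If $zy<1$, the inequalities $z^{2j}\ge3^j\ge2j+1$ give
$$\frac{zy}{1-y^2}=\sum_{j\ge0}zy^{2j+1}\le\sum_{j\ge0}\frac{(zy)^{2j+1}}{2j+1}=\operatorname{artanh}(zy).$$
So $F'\le0$, and $F(x)\le F(0)=2\Phi(-z)$. ∎

### Part 4: Proofs of Theorem 2 and Corollary 2

In this part, $P_j$, $Q_j$ and $\Pi_j$ refer to the variable $Y_j$ and its regression. For $j\in\{1,2\}$, put $j'=3-j$.

**The limiting recursion.** We need only functions of $(Y_1,Y_2)$. Updating another variable does not change them. The scores for the coefficients of $Y_3,\ldots,Y_p$ are orthogonal to all such functions. Hence $P_j$ and $\Pi_j$, $j=1,2$, act on them exactly as when $p=2$.

Divide the records into four groups: neither variable missing, only $Y_1$ missing, only $Y_2$ missing, and both missing. Number these $0,1,2,3$, with probabilities $\rho_0,\rho_1,\rho_2,\omega$. Then $o_j=\rho_0+\rho_{j'}$. Let $F_g(a)$ be the limit of $n^{-1/2}\sum a(Y^i)$ over group $g$, along subsequences as in Part 2.

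By (1) and Lemma 1, applied to each pattern in which $Y_j$ is missing, an update of $Y_j$ has the form
$$
\begin{aligned}
\delta(a)&=o_j^{-1}(F_0+F_{j'})(\Pi_ja)+\zeta(a),\\
F_j^{\rm new}(a)&=F_j(P_ja)+\rho_j\delta(a)+W(a),\\
F_3^{\rm new}(a)&=F_3(P_ja)+\omega\,\delta(a)+W'(a).
\end{aligned}
$$
The innovations $\zeta,W,W'$ are centered Gaussian, and are independent of each other and of the past. Their variances are $\|\Pi_ja\|^2/o_j$, $\rho_j\|Q_ja\|^2$ and $\omega\|Q_ja\|^2$. The terms $F_0(a)$ and $F_j(P_ja)$ depend only on the observed data.

Substitute backward, so that the variables are $j_r=2,1,2,1,\ldots$. Put $\phi_0=\phi$ and, with $j=j_r$,
$$\phi_r=P_j\phi_{r-1},\qquad a_r=Q_j\phi_{r-1},\qquad v_r=\Pi_j(\rho_jd_r+\omega a_r)/o_j,\tag{15}$$
where $d_1=\phi$, $d_2=\phi+v_1$, and $d_r=v_{r-1}$ for $r\ge3$. After $N=2t$ substitutions, the limit $\sum_gF_g(\phi)$ of the scaled estimation error equals
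$$F_0\Big(\phi+\sum_{r\le N}v_r\Big)+\sum_{r\le N}F_{j_r}(P_{j_r}d_r)+F_2^{(0)}(v_N)+F_3^{(0)}(\phi_N)\tag{16}$$
plus independent innovations. The innovation from step $r$ has variance
$$B_r=\rho_{j_r}\|Q_{j_r}d_r\|^2+\omega\|a_r\|^2+o_{j_r}\|v_r\|^2 .$$

**The projections.** Put $\tau=E(Y_1\mid Y_2)=\tanh(\mu Y_2)$. Then $\|Y_1-\tau\|^2=\varepsilon$, and by symmetry $E(\tau\mid Y_1)=(1-\varepsilon)Y_1$. Hence $a_1=0$, $\phi_r\to0$, and for $i\ge0$,
$$a_{2i+2}=(1-\varepsilon)^i(Y_1-\tau),\qquad a_{2i+3}=(1-\varepsilon)^i\{\tau-(1-\varepsilon)Y_1\}.$$
Let $\bar a_j$ be the sum of the $a_r$ with $j_r=j$. Then
$$\bar a_1=(Y_1-\tau)/\varepsilon,\qquad\bar a_2=\{\tau-(1-\varepsilon)Y_1\}/\varepsilon .$$

The function $\bar a_1$ is a multiple of the logistic intercept score, so $\Pi_1\bar a_1=\bar a_1$. With $e=Y_2-\mu Y_1$, the relevant scores of the linear regression are the orthogonal functions $e$, $eY_1$ and $e^2-1$. Under a simultaneous sign change of $(Y_1,Y_2)$, the last two are even and $\bar a_2$ is odd. Gaussian integration by parts gives $E(\tau e)=\mu\varepsilon$. Therefore $\Pi_2\bar a_2=\mu e$, and
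$$\chi:=\Pi_1\bar a_1+\Pi_2\bar a_2=\frac{Y_1-\tau}{\varepsilon}+\mu e,\qquad\langle\phi,\chi\rangle=1,\qquad\|\chi\|^2=\varepsilon^{-1}-\mu^2 .\tag{17}$$

The density of $Y_2$ is $e^{-\mu^2/2}\cosh(\mu y)$ times the standard normal density. Consequently,
$$\varepsilon\le\frac{e^{-\mu^2/2}}{\sqrt{2\pi}}\int\operatorname{sech}(\mu y)\,dy\le1.26\,\mu^{-1}e^{-\mu^2/2}.$$

**Rubin's variance is bounded.** The identity $\|a_r\|^2=\|\phi_{r-1}\|^2-\|\phi_r\|^2$ gives $\sum_r\|a_r\|^2=1$. By (15), with $v_0=0$,
$$\|v_r\|\le\frac{\rho_{j_r}}{o_{j_r}}\|v_{r-1}\|+\frac1{\rho_0}\big(1\{r\le2\}+\|a_r\|\big).$$
The product of two consecutive coefficients is $\rho_1\rho_2/(o_1o_2)<1$. So $(\|v_r\|)$ is bounded by the convolution of $(1\{r\le2\}+\|a_r\|)$ with a summable geometric sequence that depends only on the mechanism.

By Young's inequality, $\sum_r\|v_r\|^2$ is bounded uniformly in $\mu$. Also $\sum_r\|v_r\|<\infty$ for each $\mu$, because $a_r$ decays geometrically. Thus the starting terms in (16) vanish, the limits exist with $b=0$, and $T=1+\sum_rB_r\le C$.

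**The true variance is unbounded.** Let $\sigma_j$ be the sum of the $v_r$ with $j_r=j$, and put $\psi=\phi+\sigma_1+\sigma_2$. Observed-data terms from different groups are uncorrelated, so (16) gives $V\ge\rho_0\|\psi\|^2$. Summing (15) over the steps with $j_r=j$ gives
$$o_j\sigma_j=\Pi_j\{\rho_j(\phi+\sigma_{j'})+\omega\bar a_j\}.$$
Add $\rho_j\sigma_j$ to both sides, use $o_j+\rho_j=1-\omega$, and sum over $j$. This yields
$$\{(1-\omega)I-\rho_1\Pi_1-\rho_2\Pi_2\}\psi=(1-\omega)\phi+\omega\chi .$$
The operator on the left has norm at most one, and $\langle\phi,\chi\rangle>0$. Hence $\|\psi\|\ge\omega\|\chi\|$, and (17) gives the stated bound on $V$.

**The case $\rho_1=\rho_2=0$.** Here $\rho_0+\omega=1$ and $\psi=\phi+\omega\chi/\rho_0$. Also $V=\rho_0\|\psi\|^2$, which is the formula in (4). Since $\langle\phi,\chi\rangle=\|\phi\|=1$ and $\chi\ne\phi$, we have $\|\chi\|>1$. This gives the strict inequality. Finally, $B_r\le(\omega+\omega^2/\rho_0)\|a_r\|^2$, so $T\le1+\omega/\rho_0=1/\rho_0$. ∎

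**Proof of Corollary 2:** Theorems 1 and 2 leave only the attainment of the value 1 under single variable missingness. Take categorical variables with positive cell probabilities and saturated regressions. Then $K=M$, and (14) gives $V=T$. ∎

## Appendix 2

### Examples

**Example 4 (Sharpness in Theorem 1):** Let $Y_1$ be a uniform sign. Let $Y_2=(C,C')$ be an independent four-level variable consisting of two independent uniform signs. The functions $e=Y_1C$ and $e'=Y_1C'$ are orthonormal, and both are fixed by $Q_1$ and $Q_2$.

Take $\pi_1=\pi_2=\pi=(1-\pi_0)/2$. For small $\alpha>0$, use the conditional models $m_k\propto\exp(\theta_ks_k)$ with
$$s_1=e\cos\alpha+e'\sin\alpha,\qquad s_2=e\cos\alpha-e'\sin\alpha .$$
Then $\theta_k^0=0$, and the scores are $s_k$. The analyst uses the sample mean of $e$, so $\phi=e$.

Given $\Delta_0\ge0$, take $h_n=h=\gamma e$, where $\pi\gamma^2\sin^2\alpha=\Delta_0$. A Taylor expansion on this finite sample space, with $\theta_{kn}=\gamma\cos\alpha/\sqrt n$, gives $\Delta\le\Delta_0$. Lemma 2 gives the reverse inequality. Thus $\Delta=\Delta_0$.

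We have $Me=2\pi e$ and $Ke=2\pi\cos^2\!\alpha\;e$. By (2) and (14),
$$S=\frac1{\pi_0+2\pi\sin^2\alpha},\qquad V=\pi_0S^2,\qquad b^2=2\Delta(S-V).$$

It remains to bound $\Xi$. Since $\|d_1\|=1$ and $\|d_2\|\le2$, its first two terms add to at most $5/2$. For $r\ge3$, $d_r$ is a multiple of the score of the other model, and $\langle s_1,s_2\rangle=\cos2\alpha$. Hence
$$\langle d_r,(M_{k_r}-K_{k_r})d_r\rangle=\pi\|d_r\|^2\sin^22\alpha\le\langle d_r,L_{k_r}d_r\rangle\tan^22\alpha .$$
By (13), $\Xi\le5/2+S\tan^22\alpha$.

Let $\alpha\to0$, with either $\pi_0=\alpha$ or $\pi_0=\alpha^3$. In both cases $S\to\infty$, so $T/S\to1$. In the first case $V/S\to1$, and $(b^2+V)/T\to1$. In the second case $V/S\to0$, and $(b^2+V)/T\to2\Delta$. The supremum is therefore $\max(1,2\Delta)$. ∎
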